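\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\alg}{\texttt{alg}\xspace}
\newcommand{\Ex}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\!\left[#1\right]}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\paid}{\mathrm{paid}}
\newcommand{\bill}{\mathrm{bill}}
\newcommand{\etal}{\textit{et~al.}\xspace}

\begin{document}

\title{Avoiding Random Stalls Without Knowing the Running Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
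\maketitle

\begin{abstract}
We study black-box simulations of a Las Vegas data structure \alg that make every operation, in a fixed sequence of $n$ operations, fast with high probability. Let $\alpha$ be the largest expected cost of an operation in the sequence. The standard simulation for this task must be told $\alpha$. We present one that is told only a crude upper bound $A\geq\alpha$, and spends $O(\alpha\log n\log A)$ time on every operation, with high probability. We also prove a matching lower bound, for $4\leq A\leq 2^n$. Thus, if all one knows is a polynomial bound on $\alpha$, the optimal overhead is $\Theta(\log^2 n)$.

We then allow catastrophes: \alg has expected cost $\alpha$ per operation conditioned on some event of probability $p$, and otherwise it might hang forever. Given a deadline per operation, and knowing neither $\alpha$ nor $p$, one can meet all the deadlines with high probability once the deadline is of order $W\log W\log n$, where $W=\alpha/p\geq2$. This is also tight.

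Both simulations use a simple scheduler. Every copy of \alg gets a wallet, every step goes to the highest bidder, and whoever paid more for an earlier step is refunded the difference.
\end{abstract}

\section{Introduction}

A Las Vegas algorithm that gets stuck can be restarted. Luby \etal \cite{LSZ93} showed how to do so almost optimally while knowing nothing about its running time, and Ashur and Har-Peled \cite{AH25} gave several other strategies for this task. Here, we consider the same question for an algorithm \alg that has to respond to a \emph{sequence} of operations, such as a randomized data structure. Restarting is now expensive, as a fresh copy has to go through the whole history before it is of any use.

\begin{example}\label{ex:stall}
Suppose \alg secretly picks a uniform index $U\in\{1,\ldots,n\}$. Operation $U$ \emph{stalls} for $n^2$ steps (say, it deletes a random pivot and forces a rebuild). Every other operation takes one step. Each operation has expected cost below $n+1$, and yet every copy of \alg stalls at some point.

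The remedy is to have one copy answer the operations while another works through its stall in the background. This takes $\Omega(n)$ steps per operation on average. However, had the stall been $n$ steps long, the expected cost would have been below $2$, and such a pace would have been far too high. The two scenarios look the same until $n$ steps have been spent on a single stall.
\end{example}

Thus, a simulation has to decide how much to invest in copies it does not need yet, and in which ones. Our purpose is to make these decisions without knowing the expected costs.

\paragraph{The pause and resume model.}
A sequence of $n$ operations is fixed in advance (that is, the adversary is oblivious), and is revealed one operation at a time. The simulation runs independent copies of \alg, and can start, pause and resume them at will. A copy handles the operations in order, starting from the first. It is \emph{current} if it has finished all the operations revealed so far, and otherwise it is \emph{behind}. The simulation learns the cost of an operation for a copy only when that copy finishes it.

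When an operation arrives, the simulation executes steps of copies of its choice until it decides to end the operation. It may do so only if some copy is current, and this copy provides the answer. If a problem has several valid answers, consecutive ones might come from different copies.

\paragraph{Latency and overhead.}
The \emph{latency} of an operation is the number of steps executed, over all the copies, between its arrival and its end. No work is done between operations. Let $\alpha$ be the maximum expected cost of an operation of \alg on the given sequence. Fix a bound $A$ and a failure probability $\delta$. A simulation has \emph{overhead} $g$ if, for every \alg with $\alpha\leq A$, all $n$ latencies are at most $g\alpha$ with probability at least $1-\delta$. The simulation knows $n$, $A$ and $\delta$, and nothing else.

\paragraph{Bookkeeping.}
Following \cite{AH25}, we count only the steps of \alg, and not the time spent on initializing or scheduling copies. Appendix~\ref{app:ram} shows that, for our main simulation, scheduling affects the bound only by a constant factor on a word RAM.

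\paragraph{Relevant literature.}
For a single operation, Alt \etal \cite{AGMKW96} used restarts to get small tail probabilities. Luby \etal \cite{LSZ93} gave a universal strategy with expected time $O(\Opt\log\Opt)$, where $\Opt$ is the optimum for a known distribution, and proved that this is tight. See \cite{Zam23,Sca23} for refinements. Ashur and Har-Peled \cite{AH25} described algorithms by their \emph{profile}, and proposed the \emph{wide search}, which runs the $j$th copy at speed $1/j$. We use both ideas.

For sequences of operations, the closest work is by Bernstein, Forster and Henzinger \cite{BFH19}, whose setting we adopt. They run $O(\log n)$ copies, each for $O(\alpha\log n)$ steps per operation, and get latency $O(\alpha\log^2n)$ with high probability. This reduction yields worst-case bounds for dynamic spanners, maximal matchings \cite{BFH19} and maximal independent sets \cite{BDHSS19}. It takes $\alpha$ as input. Its guarantee is thus proportional to whatever bound one is able to prove for \alg, rather than to the behavior of \alg on the actual sequence. We are not aware of an earlier simulation with polylogarithmic overhead for unknown $\alpha$.

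Our scheduler is related to the shortest elapsed time first rule, analyzed by Kalyanasundaram and Pruhs \cite{KP00} (see \cite{BD07} for the weighted case), and its halving of priorities is in the spirit of multilevel feedback queues. Market mechanisms were used for scheduling jobs of unknown size by Im \etal \cite{IKM18}. The new difficulty here is that a copy keeps receiving work, and is useful only when all of this work is done.

\paragraph{Our contribution.}
We present a scheduler, and two simulations built on it. A $\star$ marks a simulation whose bound is shown to be optimal, up to a constant factor, for $\delta\leq\min(1/n,1/16)$.

\begin{enumerate}[label=(\Roman*)]
\item \textsf{The auction.} In Section~\ref{sec:auction} we describe a deterministic rule for dividing a fixed number of steps per operation among the copies. Its prices certify that the copies it leaves behind had a lot of work. As a byproduct, with speed $1+\varepsilon$ it keeps the weighted number of nonempty queues within a factor of $1+2/\varepsilon$ of that of any offline schedule, after every round (Theorem~\ref{thm:queues}).

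\item \textsf{The ladder} $(\star)$. This is our main result. By stacking auctions of doubling speeds, we get overhead $O(\log(n/\delta)\log A)$, see Theorem~\ref{thm:ladder}. The bound is local: for each operation, $\alpha$ can be replaced by the largest \emph{average} expected cost over a window that ends at this operation. An expensive period is thus gradually forgotten.

Theorem~\ref{thm:lower} provides a lower bound for all simulations, with any number of copies. For $A\geq4$, and $\delta$ as above, the optimal overhead is
\[
\Theta\bigl(\log(1/\delta)\cdot\min(n,\log A)\bigr),
\]
and the ladder attains it whenever $A\leq2^n$. The dependence on $A$ is special to sequences, and it disappears for $n=1$.

\item \textsf{The wide auction} $(\star)$. In Section~\ref{sec:wide} the expected costs may be infinite. We assume only that they are at most $\alpha$ conditioned on an event of probability $p$. Here the simulation is given a deadline per operation, but not $\alpha$ or $p$. For $W=\alpha/p\geq2$, a deadline of order $W\log W\log(n/\delta)$ suffices for all $n$ operations (Theorem~\ref{thm:wide}). For $\delta\leq1/n$, this much is needed already for the first one. Without a given deadline the overhead is $\Omega(n)$, even for $p=1/2$.
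\end{enumerate}

\section{Basic simulation schemes}

\paragraph{Settings and basic definitions.}
Logarithms are in base two. The \emph{cost vector} of a copy is $X=(X_1,\ldots,X_n)$, where $X_i\in\{1,2,\ldots\}\cup\{\infty\}$ is the number of steps it needs for operation $i$. The coordinates of $X$ may depend on each other in any way. The cost vector of copy $c$ is denoted by $X^c$. Different copies have independent and identically distributed cost vectors.

\begin{defn}
The \emph{local cost} of operation $t$ is
\[
\alpha_t=\max_{1\leq w\leq t}\ \frac1w\sum_{i=t-w+1}^{t}\Ex{X_i}.
\]
Observe that $1\leq\alpha_t\leq\alpha=\max_i\Ex{X_i}$.
\end{defn}

\subsection{Replay and doubling: Simple but slow}

The \emph{replay} simulation starts $\lceil\log(n/\delta)\rceil$ fresh copies for each operation, and runs them in round-robin until one of them is current.

\begin{lemma}\label{lem:replay}
The replay simulation has overhead $O(n\log(2n/\delta))$, for any $A$.
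\end{lemma}
\begin{proof}
By Markov's inequality, a copy finishes the first $t$ operations within $2t\alpha$ steps with probability at least $1/2$. The probability that none of the copies started for operation $t$ does so is at most $\delta/n$.
\end{proof}

A more tempting scheme is to run the simulation of Bernstein \etal \cite{BFH19} with the guess $\alpha=1$, and double the guess whenever no copy is current. Consider its behavior on Example~\ref{ex:stall}. It executes $O(n\log^2n)$ steps before the first alarm, and at this point all its copies are inside their stalls. This operation then has latency $\Omega(n^2)=\Omega(n\alpha)$. The speed must therefore be raised while many copies are still current.

\subsection{Weightings}

Whether a copy is current after operation $t$ depends on its work in all the windows that end at $t$. The following lets us treat these windows together.

\begin{defn}
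A \emph{weighting} of the first $t$ operations is a vector $\pi$ with $0\leq\pi_1\leq\cdots\leq\pi_t$. Its \emph{mass} is $|\pi|=\sum_i\pi_i$. We write $\pi\cdot X=\sum_{i\leq t}\pi_iX_i$, where $0\cdot\infty=0$.
\end{defn}

Let $u_w$ be the weighting that is $1/w$ on the last $w$ coordinates, and zero elsewhere. Setting $\pi_0=0$ and $\lambda_w=w(\pi_{t-w+1}-\pi_{t-w})\geq0$, we have
\begin{equation}\label{eq:windows}
\pi=\sum_{w=1}^t\lambda_wu_w
\quad\text{and}\quad
\sum_{w=1}^t\lambda_w=|\pi|.
\qquad\text{In particular,}\quad
\Ex{\pi\cdot X}\leq|\pi|\,\alpha_t .
\end{equation}
The weightings we encounter depend on the costs themselves, so we need a union bound over all of them.

\begin{lemma}\label{lem:net}
There is a set $\Net_t$ of at most $16t^2$ weightings, each of mass at most $4$, such that every weighting of mass $1$ is dominated, coordinatewise, by a member of $\Net_t$.
\end{lemma}
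\begin{proof}
Let $L=1+\lceil\log t\rceil$, and let $v_j=u_{\min(2^j,t)}$, for $j=0,\ldots,L-1$. The set $\Net_t$ consists of the vectors $\frac2L\sum_j(m_j+1)v_j$, where the $m_j$ are nonnegative integers with sum at most $L$. Each has mass at most $4$, and their number is at most $\binom{2L}{L}\leq4^L\leq16t^2$.

For $j=\lceil\log w\rceil$ we have $u_w\leq2v_j$. By Eq.~\eqref{eq:windows}, a weighting of mass $1$ is thus dominated by $2\sum_j\beta_jv_j$, for some $\beta_j\geq0$ that sum to $1$. Now take $m_j=\lfloor L\beta_j\rfloor$.
\end{proof}

In the rest of the paper, we set
\begin{equation}\label{eq:ell}
\ell=\bigl\lceil4\log(16n^3/\delta)\bigr\rceil,
\qquad\text{so that}\qquad
|\Net_t|\,2^{-\ell/4}\leq\delta/n\quad\text{for all }t\leq n.
\end{equation}

\section{New strategies}

\subsection{The auction}\label{sec:auction}

Suppose there are $S$ steps to hand out per operation. A copy that is stuck should not keep taking a large share of them. Neither should a copy that catches up again and again, but at a great expense. On the other hand, a copy that was expensive long ago should be forgiven. We achieve this by charging the copies for their steps.

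An auction is opened at some operation $s$. Its \emph{roster} is a set of copies that were current just before operation $s$ arrived. Each copy $c$ in the roster has a \emph{wallet} $b_c\in(0,1]$. For each operation $i\geq s$, the auction holds \emph{round} $i$, which is made of $S$ \emph{slots}. A slot is the right to execute one step. Between rounds we allow \emph{outside help}, which means that someone else may execute steps of these copies.

Every past slot $\tau$ has a price, which might drop over time. Define
\[
\paid_c=\sum_{\tau\text{ won by }c}\price(\tau)
\qquad\text{and}\qquad
\bill_c(q)=q+\sum_{\tau\text{ won by }c}\min\bigl(\price(\tau),q\bigr).
\]
The rules are as follows.
\begin{enumerate}[label=(\roman*)]
\item \emph{Bids.} At the start of a round, each copy in the roster that is behind, and has no bid, bids $q=1$. Whenever a copy has a bid $q$ with $\bill_c(q)>b_c$, it halves the bid, repeatedly if needed. A copy withdraws its bid when it becomes current.
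\item \emph{Sales.} The next slot is sold to a highest bidder, at the price of its bid, and the winner executes one step. If there are no bids, the slot is idle, and is considered to be sold at price $0$.
\item \emph{Refunds.} When a slot is sold at price $q$, all the earlier prices that exceed $q$ are lowered to $q$.
\end{enumerate}
Thus, $\bill_c(q)$ is what $c$ would have paid in total, after refunds, if it bought the next slot for $q$.

\begin{example}
A copy that hangs has to pay for more and more slots out of the same wallet, so its bid tends to zero as it keeps winning. Each such cheap sale returns almost all the money of the other copies. In effect, the history is erased whenever there is time to spare.
\end{example}

\begin{lemma}\label{lem:cert}
At the end of round $t$ there is a weighting $\pi$ of the first $t$ operations, such that:
\begin{enumerate}[label=(\Alph*)]
\item $S|\pi|\leq\sum_c\min(b_c,\pi\cdot X^c)$, where the sum is over the roster.
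\item Every copy $c$ in the roster that is behind has $\pi\cdot X^c>b_c/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first claim that, once the halving is done, a copy with bid $q$ satisfies
\begin{equation}\label{eq:inv}
b_c/2<\bill_c(q)\leq b_c.
\end{equation}
The upper bound is enforced by rule (i), and the halving stops since $\bill_c(q)\to0$ as $q\to0$. As for the lower bound, a new bid has $\bill_c(1)\geq1>b_c/2$. Halving preserves the bound, as it happens only if $\bill_c(q)>b_c$, and $\bill_c(q/2)\geq\bill_c(q)/2$. A sale to another copy is at a price of at least $q$, so it does not change $\bill_c(q)$. A sale to $c$ increases $\bill_c(q)$ by $q$. This proves the claim.

Right after $c$ wins a slot, $\paid_c$ is equal to its bill just before the sale, and it only decreases until the next win. Hence $\paid_c\leq b_c$ at all times.

From now on, all prices are those at the end of round $t$. The price of a slot is the minimum of the sale prices of this slot and of all later slots. Prices are thus nondecreasing along the slots. Let $\pi_i$ be the price of the first slot of round $i$, and let $\pi_i=0$ for $i<s$. Then $\pi$ is a weighting. Since idle slots have price zero,
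\begin{equation}\label{eq:revenue}
S|\pi|\leq\sum_\tau\price(\tau)=\sum_c\paid_c.
\end{equation}

Consider a slot $\tau$ that was sold to $c$ for $q$, and was used for a step of operation $i$. The copy was behind from the first slot of round $i$ up to $\tau$. It held a bid during all this time, and a bid never goes up. So all these slots were sold for at least $q$, and it follows that $\price(\tau)=\pi_i$. In words, each step is charged at the price of the operation it belongs to. Therefore $\paid_c\leq\pi\cdot X^c$, and Eq.~\eqref{eq:revenue} implies (A).

Finally, suppose $c$ is behind, its bid is $q$, and its next step belongs to operation $i$. By the same argument, all the slots since the start of round $i$ were sold for at least $q$, so $\pi_i\geq q$. This pending step contributes to $\pi\cdot X^c$, and was not paid for. By Eq.~\eqref{eq:inv}, we have $\pi\cdot X^c\geq\paid_c+q\geq\bill_c(q)>b_c/2$.
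\end{proof}

Next, we show that a fast enough auction leaves at most $\ell$ copies behind. Importantly, this number does not grow with the number of copies. In addition, the guarantee holds for all auctions at once, so an auction may be opened in response to the observed costs.

\begin{lemma}\label{lem:few}
Consider $k$ copies of \alg, and an operation $t\leq n$ with $\alpha_t<\infty$. With probability at least $1-\delta/n$, their cost vectors have the following property. Any auction with unit wallets and $S\geq16k\alpha_t$ has at most $\ell$ copies of its roster behind at the end of round $t$, regardless of its opening time, its roster, and the outside help.
\end{lemma}
\begin{proof}
Let $F(\pi)=\sum_{c=1}^k\min(1,\pi\cdot X^c)$, and let $\rho=\ell/(32k\alpha_t)$. Fix $\nu\in\Net_t$. Then $F(\rho\nu)$ is a sum of independent variables in $[0,1]$. By Eq.~\eqref{eq:windows}, its expectation is at most $4k\rho\alpha_t=\ell/8$. Since $2^y\leq1+y$ for $y\in[0,1]$, we have $\Ex{2^{F(\rho\nu)}}\leq e^{\ell/8}$, and
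\[
\Prob{F(\rho\nu)\geq\ell/2}\leq e^{\ell/8}2^{-\ell/2}\leq2^{-\ell/4}.
\]
By Eq.~\eqref{eq:ell}, with probability at least $1-\delta/n$, we have $F(\rho\nu)<\ell/2$ for all $\nu\in\Net_t$. Assume this happens. By Lemma~\ref{lem:net}, $F$ is then smaller than $\ell/2$ on \emph{every} weighting of mass $\rho$.

Suppose an auction as above leaves more than $\ell$ copies behind, and let $\pi$ be the weighting of Lemma~\ref{lem:cert}. By (B), $F(\pi)\geq\ell/2$, and in particular $\pi\neq0$. By (A), $F(\pi)\geq16k\alpha_t|\pi|$. Let $\theta=\rho/|\pi|$. If $\theta\geq1$, then $F(\theta\pi)\geq F(\pi)\geq\ell/2$. If $\theta<1$, then
\[
F(\theta\pi)\geq\theta F(\pi)\geq16k\alpha_t\rho=\ell/2.
\]
As $\theta\pi$ has mass $\rho$, both cases are impossible.
\end{proof}

\subsection{The ladder}

By Lemma~\ref{lem:few}, seeing more than $\ell$ copies behind is reliable evidence that an auction is too slow. We then open another auction, twice as fast, for the copies that were current just before this operation. Each such move excludes at most $\ell$ additional copies, so $O(\ell\log A)$ copies are enough to reach the right speed. The slower auctions keep running, and they tell us when to come back down.

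\subsubsection{The simulation}

Let $R=\lceil\log A\rceil$ and $k=(R+1)\ell+1$. The \emph{ladder} uses $k$ copies of \alg, and never restarts them. It maintains a list of auctions, called \emph{rungs}, which is initially empty. Rung $r$ has $S_r=16k2^r$ slots per round, and has its own unit wallets, bids and prices. When operation $t$ arrives, the ladder does the following, for $r=0,1,2,\ldots$
\begin{enumerate}[label=(\alph*)]
\item If rung $r$ does not exist, open it. Its roster is the set of all the copies that were current just before operation $t$ arrived.
\item Run round $t$ of rung $r$.
\item If at most $\min\bigl((r+1)\ell,\,k-1\bigr)$ of the $k$ copies are behind, then delete all the rungs above $r$, and end the operation.
\end{enumerate}

\begin{theorem}\label{thm:ladder}
Let $A\geq2$ and $0<\delta\leq1/2$, and let \alg have costs that are finite with probability one. The ladder uses $k=O(\log(n/\delta)\log A)$ copies, and answers all $n$ operations. With probability at least $1-\delta$, every operation $t$ with $\alpha_t\leq A$ has latency at most
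\[
64k\alpha_t=O\bigl(\alpha_t\log(n/\delta)\log A\bigr).
\]
\end{theorem}
\begin{proof}
A rung that does not get its round during an operation is deleted. Thus, each existing rung is an auction in the sense of Section~\ref{sec:auction}, where the other rungs provide the outside help.

We claim that the roster of rung $r$ always omits at most $r\ell$ copies. The rungs opened during the first operation omit none. If operation $t-1$ ended at rung $r'$, then it left at most $(r'+1)\ell$ copies behind. These are exactly the copies omitted by a rung $r$ opened during operation $t$, and such a rung has $r\geq r'+1$.

Every operation ends. Indeed, a newly opened rung with $S_r\geq\sum_cX^c_t$ makes its whole roster current. The number of copies behind is then no larger than it was just before operation $t$ arrived, and the test in (c) succeeds. This test also guarantees that some copy is current.

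With probability at least $1-\delta$, the property of Lemma~\ref{lem:few} holds for all $t$ with $\alpha_t\leq A$. Fix such a $t$, and let $r=\lceil\log\alpha_t\rceil\leq R$. Suppose operation $t$ reaches rung $r$. As $S_r\geq16k\alpha_t$, at most $\ell$ copies of its roster are behind after its round. At most $r\ell$ copies are outside this roster. So at most $(r+1)\ell\leq k-1$ copies are behind, and the operation ends. Its latency is therefore at most $S_0+\cdots+S_r\leq32k2^r\leq64k\alpha_t$.
\end{proof}

\subsubsection{The ladder is optimal}

We use Example~\ref{ex:stall}, with stalls of geometrically distributed length. Informally, after $w$ steps in which no stall has ended, it is still plausible that the mean length of a stall is only $w/\log(1/\delta)$. This limits how fast a simulation may accelerate, and it has only $n$ operations in which to do so.

\begin{theorem}\label{thm:lower}
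Let $A\geq4$ and $0<\delta\leq1/16$. Any simulation, even a randomized one with an unlimited number of copies, has overhead $\Omega\bigl(\log(1/\delta)\min(n,\log A)\bigr)$.
\end{theorem}
\begin{proof}
Consider a simulation with overhead $g$. Let $h=\lfloor\frac14\log(1/\delta)\rfloor\geq1$ and $J=\lfloor\log A\rfloor-1\geq1$.

For $j=1,\ldots,J$, the algorithm $\alg_j$ picks a uniform index $U\in\{1,\ldots,n\}$. Operation $U$ is a stall, and each of its steps ends it with probability $1/(2^jn)$. All other operations take one step. Every operation of $\alg_j$ has expected cost at most $1+2^j\leq2^{j+1}\leq A$. The algorithm $\alg_\infty$ is the same, except that its stall never ends.

The \emph{reference execution} is the execution of the simulation on $\alg_\infty$. No copy of $\alg_\infty$ ever finishes operation $n$. The reference execution is thus an infinite sequence of steps, which is split into at most $n$ intervals, one for each operation of the simulation. Let $w_j=h2^jn$, for $j\geq0$. Let $B_j$ be the event that some interval contains more than $g2^{j+1}$ of the first $w_j$ steps.

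We couple the execution on $\alg_j$ with the reference execution. Both use the same random bits for the simulation, and the same indices $U$ for the copies. In addition, we toss an independent coin for each step of the execution on $\alg_j$, which is heads with probability $1/(2^jn)$. A step inside a stall ends the stall if and only if its coin is heads. Let $E_j$ be the event that the first $w_j$ coins are tails. It is independent of $B_j$, and if it happens, the two executions agree on their first $w_j$ steps. Since $1-x\geq4^{-x}$ for $x\in[0,1/2]$,
\[
\Prob{E_j}=\Bigl(1-\frac1{2^jn}\Bigr)^{w_j}\geq4^{-h}\geq\sqrt\delta .
\]
If both $B_j$ and $E_j$ happen, then the simulation violates its latency bound on $\alg_j$. Hence $\Prob{B_j}\sqrt\delta\leq\delta$, and $\Prob{B_j}\leq1/4$.

Let \emph{phase} $j$ be the steps $w_{j-1}+1,\ldots,w_j$ of the reference execution. It has $h2^{j-1}n$ steps. If $B_j$ does not happen, then this phase meets at least $hn/(4g)$ intervals, and all but at most one of them start inside it. If $g\geq hn/8$, we are done. Otherwise $hn/(4g)>2$, so with probability at least $3/4$, at least $hn/(8g)$ intervals start in phase $j$. The phases are disjoint, and there are at most $n$ intervals. Taking expectations,
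\[
n\geq\frac34\cdot J\cdot\frac{hn}{8g},
\qquad\text{that is,}\qquad g\geq\frac3{32}hJ. \qedhere
\]
\end{proof}

Combining the last two theorems with Lemma~\ref{lem:replay}, we get the following.

\begin{corollary}
For $A\geq4$ and $\delta\leq\min(1/n,1/16)$, the optimal overhead is
\[
\Theta\bigl(\log(1/\delta)\min(n,\log A)\bigr).
\]
In particular, it is $\Theta(\log^2n)$ for $\delta=1/n$ and $A=n^{\Theta(1)}$.
\end{corollary}

For comparison, if $\alpha$ is known, then Lemma~\ref{lem:few} with $k=\ell+1$ shows that a single auction with $O(\alpha\ell)$ slots per round suffices. The factor $\log A$ is thus the price of not knowing $\alpha$.

\subsection{The wide auction}\label{sec:wide}

We now turn to algorithms that might hang. The following extends the profile of Ashur and Har-Peled \cite{AH25} to sequences of operations.

\begin{defn}
The pair $(1/p,\alpha)$ is a \emph{profile} of \alg if there is an event $\Good$, over its random bits, such that $\Prob{\Good}\geq p$ and $\Ex{X_i\mid\Good}\leq\alpha$ for all $i\leq n$. The \emph{work} of this profile is $W=\alpha/p$.
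\end{defn}

Nothing is assumed outside $\Good$, and the simulation is not told for which copies $\Good$ happened. For $n=1$, the least work of a profile is within a factor of $4$ of $\min_x x/\Prob{X_1\leq x}$. (Use $\Good=\{X_1\leq x\}$ in one direction, and Markov's inequality in the other.) The latter quantity is $\Theta(\Opt)$ \cite{LSZ93,AH25}.

A simulation with \emph{deadline} $S$ executes at most $S$ steps per operation. It \emph{misses} an operation if no copy is current at the end of these steps. Given $S\geq\ell$, let $m=\lfloor S/\ell\rfloor$. The \emph{wide auction} is a single auction with $m\ell$ slots per round. For each $j=1,\ldots,m$, it has $\ell$ copies with wallet $1/j$. That is, the harmonic speeds of the wide search become harmonic wallets.

\begin{theorem}\label{thm:wide}
There is an absolute constant $C$ for which the following holds, for $0<\delta\leq1/2$. If \alg has a profile with work $W$, and $S\geq CW\log(2W)\log(n/\delta)$, then with probability at least $1-\delta$ the wide auction with deadline $S$ misses none of the $n$ operations.
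\end{theorem}
\begin{proof}
Let $H_m=\sum_{j\leq m}1/j$. For $C$ large enough, we have $m\geq32WH_m$. A copy is \emph{rich} if its wallet is $1/j$ with $j\leq\lceil1/p\rceil$. As $\lceil1/p\rceil\leq2/p\leq m$, there are at least $\ell/p$ rich copies, and each has a wallet of at least $p/2$.

Suppose operation $t$ is missed, and let $\pi$ be the weighting of Lemma~\ref{lem:cert}. The wallets add up to $\ell H_m$, so (A) gives $|\pi|\leq H_m/m\leq1/(32W)$. By (B), every rich copy has $\pi\cdot X^c>p/4$. Let $\nu\in\Net_t$ dominate $\pi/|\pi|$. Then every rich copy has
\[
\nu\cdot X^c>32W\cdot p/4=8\alpha.
\]
On the other hand, for a fixed $\nu\in\Net_t$ we have $\Ex{\nu\cdot X\mid\Good}\leq4\alpha$, and thus $\Prob{\nu\cdot X\leq8\alpha}\geq p/2$. The probability that all the rich copies exceed $8\alpha$ is at most $(1-p/2)^{\ell/p}\leq2^{-\ell/4}$. A union bound over $\nu$ and $t$, using Eq.~\eqref{eq:ell}, completes the proof.
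\end{proof}

For $\delta\leq1/n$ this bound is tight, and one cannot do without the deadline.

\begin{lemma}[Proof in Appendix~\ref{app:proofs}]\label{lem:wide:lower}
(A) Let $W\geq2$. Suppose a simulation with deadline $S$ misses the first operation with probability at most $\delta$, for every \alg that has a profile with work $W$. Then $S\geq\frac14W\lfloor\log W\rfloor\log(1/\delta)$.

(B) Let $n\geq2$. Suppose a simulation, which is given no deadline, keeps all the latencies at most $gW$ with probability at least $3/4$, for every \alg that has a profile with $p=1/2$ and work $W\leq6n$. Then $g\geq n/12$.
\end{lemma}

\section{Conclusions}

The expected cost per operation of a randomized data structure can be turned into a high probability bound for every operation, without knowing this cost. The price of this ignorance is a factor logarithmic in the range of possible costs, and it cannot be avoided.

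Two questions remain. First, our bounds match for $\delta\leq1/n$, but for a constant $\delta$ there is a gap of $\log n$ between them. Second, we assumed that the operations do not depend on the random bits of the copies. It would be interesting to know what is possible against an adaptive adversary, where the costs of the copies are no longer independent.

\begin{thebibliography}{AGMKW96}

\bibitem[AGMKW96]{AGMKW96}
H.~Alt, L.~Guibas, K.~Mehlhorn, R.~Karp, and A.~Wigderson.
A method for obtaining randomized algorithms with small tail probabilities.
\emph{Algorithmica}, 16:543--547, 1996.

\bibitem[AH25]{AH25}
S.~Ashur and S.~Har-Peled.
Quickly avoiding a random catastrophe.
arXiv:2503.04633, 2025.

\bibitem[BD07]{BD07}
N.~Bansal and K.~Dhamdhere.
Minimizing weighted flow time.
\emph{ACM Trans. Algorithms}, 3(4), 2007.

\bibitem[BDHSS19]{BDHSS19}
S.~Behnezhad, M.~Derakhshan, M.~Hajiaghayi, C.~Stein, and M.~Sudan.
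Fully dynamic maximal independent set with polylogarithmic update time.
In \emph{FOCS}, 2019. arXiv:1909.03478.

\bibitem[BFH19]{BFH19}
A.~Bernstein, S.~Forster, and M.~Henzinger.
A deamortization approach for dynamic spanner and dynamic maximal matching.
In \emph{SODA}, 2019. arXiv:1810.10932.

\bibitem[FW93]{FW93}
M.~L. Fredman and D.~E. Willard.
Surpassing the information theoretic bound with fusion trees.
\emph{J. Comput. Syst. Sci.}, 47(3):424--436, 1993.

\bibitem[IKM18]{IKM18}
S.~Im, J.~Kulkarni, and K.~Munagala.
Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints.
\emph{J. ACM}, 65(1), 2018. arXiv:1404.1097.

\bibitem[KP00]{KP00}
B.~Kalyanasundaram and K.~Pruhs.
Speed is as powerful as clairvoyance.
\emph{J. ACM}, 47(4):617--643, 2000.

\bibitem[LSZ93]{LSZ93}
M.~Luby, A.~Sinclair, and D.~Zuckerman.
Optimal speedup of Las Vegas algorithms.
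\emph{Inform. Process. Lett.}, 47(4):173--180, 1993.

\bibitem[Sca23]{Sca23}
K.~Scaman.
Black-box acceleration of Las Vegas algorithms and algorithmic reverse Jensen's inequalities.
arXiv:2304.11017, 2023.

\bibitem[Zam23]{Zam23}
O.~Zamir.
The wrong direction of Jensen's inequality is algorithmically right.
In \emph{ICALP}, 2023.

\end{thebibliography}

\appendix

\section{More on the auction}

\subsection{Keeping few queues nonempty}

Lemma~\ref{lem:cert} involves no randomness, and its proof allows costs to be zero. We can thus view each copy $c$ as a queue of weight $b_c$ (scaled to be at most $1$), to which an adversary adds $X^c_i\geq0$ units of work before round $i$. The auction only sees which queues are nonempty. If each queue receives work just once, this is the setting of \cite{KP00,BD07}. The following shows that their type of guarantee survives when queues are refilled arbitrarily.

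\begin{theorem}\label{thm:queues}
Let $\varepsilon>0$. Consider any offline schedule with $S^*$ slots per round, and the auction with $S\geq(1+\varepsilon)S^*$ slots per round. At the end of every round, the total weight of the nonempty queues of the auction is at most $1+2/\varepsilon$ times that of the offline schedule.
\end{theorem}
\begin{proof}
Let $Q$ be the set of queues that the offline schedule has empty at the end of round $t$, and let $B$ be the total weight of the other queues. For any $w$, the work added to $Q$ in the last $w$ rounds was done in these rounds, so it is at most $wS^*$. By Eq.~\eqref{eq:windows}, the weighting of Lemma~\ref{lem:cert} thus satisfies $\sum_{c\in Q}\pi\cdot X^c\leq S^*|\pi|$.

Part (A) now gives $S|\pi|\leq B+S^*|\pi|$, and so $S^*|\pi|\leq B/\varepsilon$. By part (B), the queues of $Q$ that the auction leaves nonempty have total weight at most $2\sum_{c\in Q}\pi\cdot X^c\leq2B/\varepsilon$.
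\end{proof}

\subsection{Implementation}\label{app:ram}

\begin{lemma}
Consider an auction with unit wallets, at most $k$ copies, and at most $N$ slots overall. On a word RAM with words of $\Omega(\log(Nk))$ bits, each round can be scheduled in $O(S+k+\log N)$ time, in the worst case.
\end{lemma}
\begin{proof}
Bids are powers of two. By Eq.~\eqref{eq:inv}, and since $\bill_c(q)\leq(N+1)q$, they exceed $1/(2N+2)$. So there are $O(\log N)$ possible prices, and every amount fits in $O(1)$ words. No bid is created or raised in the middle of a round, so the sale prices within a round never increase. We bucket the copies by their bids at the start of the round, and find all the winners in one downward scan of the buckets.

The past slots are kept as a stack of blocks of equal price, each starting at the beginning of a round. A block stores its price. It also stores, for each copy, the number of slots the copy won before the block, and the amount paid for them. These values remain valid while the block is on the stack. Given a counter of the wins of $c$, the top block thus yields $\paid_c$ in constant time.

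At the start of a round we push an empty block with price $1$, in $O(k)$ time. On a sale at price $q$, we pop the top block as long as the block below it has price at least $q$, and then set the price of the top block to $q$. After a sale the prices on the stack are strictly increasing, so a round performs $O(\log N)$ pops.

It remains to compute the bids. After winning a slot at price $q$, a copy keeps its bid if $\paid_c+q\leq1$. Otherwise one halving suffices, since the refund on the slot just won covers a new slot at price $q/2$. For a new bid, let $q_0$ be the present price of the last slot won by $c$, or zero if there is none. These values are updated at the end of each round, in $O(k)$ time. For $q\geq q_0$ we have $\bill_c(q)=q+\paid_c$. So if $1-\paid_c\geq q_0$, the bid is the largest power of two that is at most $1-\paid_c$, which can be computed in constant time \cite{FW93}. Otherwise the bid is $q_0/2$, by the same refund argument.
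\end{proof}

In the ladder, rung $r$ has $N\leq nS_r$ and $S_r\geq k\geq\log n$. Its round, including opening the rung and performing the test in (c), thus takes $O(S_r)$ time. The operations are stored in a shared log, from which each copy reads at its own pace. Hence, with words of $\Omega(\log(nA/\delta))$ bits, the bound $O(k\alpha_t)$ of Theorem~\ref{thm:ladder} also covers the scheduling.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:wide:lower}}

\begin{proof}
(A) This is a tail version of the lower bound of Luby \etal \cite{LSZ93}. Let $J=\lfloor\log W\rfloor$. For $j=0,\ldots,J-1$, consider the algorithm whose first operation takes $2^j$ steps with probability $p_j=2^j/W\leq1/2$, and otherwise hangs. Its other operations take one step. It has a profile with work $W$.

Run the simulation on an algorithm that always hangs, and let $N_j$ be the number of copies that get at least $2^j$ steps during the first operation. A copy that gets $x$ steps contributes at most $2x$ to $\sum_j2^jN_j$, so this sum is at most $2S$. Thus, some $j$ has $2^j\Ex{N_j}\leq2S/J$. On the $j$th algorithm the simulation behaves in the same way, and misses, if these $N_j$ copies all hang. By Jensen's inequality,
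\[
\delta\geq\Ex{(1-p_j)^{N_j}}\geq\Ex{4^{-p_jN_j}}\geq4^{-2S/(WJ)},
\]
which is the claim.

\medskip
(B) Assume $g\leq n/4$, as otherwise we are done. We use two algorithms. Both toss a fair coin and pick a uniform $U\in\{1,\ldots,n-1\}$, and all their operations take one step, except as follows. On heads, the first algorithm hangs at operation $U$. It has a profile with $p=1/2$ and work $2$. On heads, the second algorithm takes $n^2$ steps for operation $U$, and on tails it hangs at operation $n$. Conditioned on heads, its expected costs are at most $1+n^2/(n-1)\leq3n$, so it has a profile with $p=1/2$ and work $6n$.

With probability at least $3/4$, the simulation executes at most $2gn\leq n^2/2$ steps on the first algorithm before operation $n$ arrives. In this case it behaves identically, up to that moment, on the second algorithm with the same random choices. But there, only a copy that tossed heads can finish operation $n$, and each such copy still needs at least $n^2/2$ steps. So, with probability at least $3/4$, the last operation of the second algorithm has latency at least $n^2/2$. It follows that $6gn\geq n^2/2$, that is, $g\geq n/12$.
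\end{proof}

\end{document}
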